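# One three-valued attribute makes coherency under actions hard for P-log

Claude

*Autonomous unpublished manuscript*

## Abstract

A P-log program is coherent if its causal probabilities equal the corresponding conditional probabilities. We call it *causally coherent* if this remains so after every deliberate action, as it does in an acyclic Bayes net. We consider programs which encode possibly cyclic Bayes nets with positive tables, and in which one attribute has three values and all the others are Boolean. We prove three lower bounds for them.

1. It is C₌P-hard to distinguish causally coherent programs from incoherent ones, even with at most three parents per attribute.
2. With unrestricted parent sets, and for infinitely many $n$, an incoherent program with $n$ attributes can agree with some causally coherent program on each set of fewer than $2^n/(16n^4)$ possible worlds.
3. Causal coherency can impose any system of integer multilinear equations on the probabilities.

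The three-valued attribute cannot be removed. For Boolean programs of the same kind, causal coherency is a condition on pairs of worlds, depends on the probabilities only through equalities between them, and is coNP-complete.

## 1 Introduction

This paper asks how far the sufficient conditions for coherency of P-log programs can be relaxed.

P-log was introduced by Baral, Gelfond and Rushton (2009), cited below as BGR. Its probability atoms, or *pr-atoms*, have the form
$$pr(a=y \mid_c B)=\theta .$$
Such an atom says that, in circumstances $B$, the experiment which determines $a$ produces $y$ with probability $\theta$. The semantics multiplies these numbers within each possible world and then normalizes. The resulting conditional probability of $a=y$ given $B$ need not be $\theta$. When it always is, the program is *coherent*.

BGR prove that causally ordered, unitary programs are coherent (their Theorem 1). The first hypothesis concerns the logical structure of the program, and the second asks that probabilities add up properly. Their Theorem 3, and later Balai, Gelfond and Zhang (2019), allow the order of the experiments to vary from world to world. All these conditions are only sufficient.

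One might hope to extend them at least to every program whose coherency survives deliberate actions. Such programs obey Pearl's requirement that acting on some attributes leave the mechanisms of the others intact. The requirement is strong. It imposes equations for each of exponentially many actions, and an action can fix any of the attributes over which an accidental cancellation takes place.

We show that one three-valued attribute is enough to defeat this hope. Any sufficient condition for coherency that covers these programs is hard for the counting class C₌P. Unless the polynomial hierarchy collapses, it therefore cannot be stated with a fixed number of quantifiers over worlds, rules and orderings.

The starting point is the following program fragment. A Boolean attribute $x$, with values $\pm1$, controls how often $a$ is nonzero. The attributes $y_1$ and $y_2$ are noisy readings of $a$.

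$$
\begin{array}{l}
a:\{-1,0,1\}.\qquad y_1,y_2:\{-1,1\}.\\
random(a).\quad random(y_1).\quad random(y_2).\\
pr(a=0\mid_c x=1)=1/4.\qquad pr(a=0\mid_c x=-1)=3/4.\\
pr(y_j=1\mid_c a=k)=(2+k)/4.\qquad (j=1,2;\ k=-1,0,1)
\end{array}
$$

By the principle of indifference, the two nonzero values of $a$ are equally likely. Hence $x$ affects the correlation of $y_1$ and $y_2$, but neither of them alone. Fixing any one of $a,y_1,y_2$ erases all information about $x$ from the pair.

Our main construction extends this property from two attributes to any number, adding only Boolean attributes. Every action on the enlarged network erases the information, including an action on an auxiliary attribute. A large cancellation can then be placed where no action can disturb it.

Section 2 defines the programs we consider. Section 3 states the lower bounds, together with the Boolean case which shows that they are sharp. Section 4 gives the main construction. Section 5 discusses related work, and Section 6 concludes. Appendix I contains the remaining proofs, and Appendix II the facts used from complexity theory.

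## 2 Programs, actions and coherency

### 2.1 Syntax and semantics

We need only a fragment of P-log. The values of Boolean random attributes are written $1$ and $-1$.

If a possible world satisfies the body of $pr(a=y\mid_c B)=\theta$, the *causal probability* of $a=y$ in that world is $\theta$. The values of $a$ which receive no probability in this way share the remainder equally.

**Definition 1** [Basic program]
A ground P-log program without observations or actions is *basic* if

1. its random attributes $v_1,\dots,v_n$ have finite ranges of at least two values, and each has the single selection rule $random(v_i)$;
2. its regular part is stratified, and each rule has a head $d=true$ with $d$ a non-random Boolean attribute;
3. the bodies of two pr-atoms for the same attribute are identical or mutually exclusive, and in the first case the atoms concern different values; and
4. in every possible world, the causal probabilities of the values of each $v_i$ are positive and sum to 1. □

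Each assignment $v$ to the random attributes of a basic program extends to exactly one possible world, and we identify the two. We write $p_i(v)$ for the causal probability, in $v$, of the value which $v_i$ has there.

An *action* $r$ assigns values to some of the random attributes, possibly none. These are *fixed* by $r$, and the others are *free*. The possible worlds of $\Pi\cup do(r)$ are the assignments extending $r$. Their probabilities $P_r(v)$ are proportional to the weights
$$\hat\mu_r(v)=\prod_{i\text{ free}}p_i(v).$$
(A constant factor for each fixed attribute, as in Appendix II of BGR, disappears on normalization.)

**Definition 2** [Network program]
A *network program* is a basic program with empty regular part in which each attribute has a set of other attributes as its *parents*. It has one pr-atom for each attribute, each value of that attribute, and each assignment to its parents. The assignment is the body. The atoms for an attribute form its *table*, and those with a common body form a *row*.

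A network program is *almost Boolean* if one attribute has three values and all the others have two. □

This is the translation of Bayes nets used in Theorem 4 of BGR, except that the parent graph may have cycles. To say that a Boolean attribute has *mean* $\varphi$, a function of its parents, is to say that its table gives the value $1$ probability $(1+\varphi)/2$. An attribute is *fair* if it has no parents and mean 0.

### 2.2 Coherency under actions

**Definition 3** [Causal coherency]
A basic program is *coherent under* an action $r$ if
$$P_r(v_i=y\mid B)=\theta$$
for each of its atoms $pr(v_i=y\mid_c B)=\theta$ such that $v_i$ is free and $P_r(B)>0$. It is *coherent* if it is coherent under the empty action. It is *causally coherent* if it is coherent under every action. □

Coherency in this sense is Definition 8 of BGR, with observations read as conditioning. That definition discards the actions of a program before testing its pr-atoms, so causal coherency is a stronger demand. For network programs it adds Pearl's invariance condition, which is Condition 3 in the definition of a causal Bayesian network in Appendix II of BGR.

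In an acyclic Bayes net, the distribution of a variable given any parent values of positive probability is the corresponding row of its table. Hence acyclic network programs are causally coherent.

**Example 1** [An incoherent cycle]
Let each of two Boolean attributes $v_1,v_2$ copy the other with probability $3/4$. A world has weight $9/16$ if they agree and $1/16$ otherwise. Thus $P_\emptyset(v_1=1\mid v_2=1)=9/10$, and the program is not coherent. □

## 3 Limits on proving coherency

The results of this section are proved in Appendix I.

### 3.1 Programs with one three-valued attribute

**Theorem 1** [Hardness]
For every language in C₌P there is a polynomial time map from strings to almost Boolean network programs such that

1. members of the language are mapped to causally coherent programs; and
2. non-members are mapped to programs which are not coherent.

Every attribute of these programs has at most three parents, and all probabilities lie in $\{1/8,2/8,\dots,7/8\}$. Moreover, coherency and causal coherency of network programs with rational probabilities belong to C₌P. Both problems are therefore C₌P-complete. □

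**Corollary 1**
Let $\mathcal C$ be a class of coherent P-log programs which contains every causally coherent, almost Boolean network program with at most three parents per attribute. Then membership in $\mathcal C$ is C₌P-hard. It lies outside the polynomial hierarchy unless that hierarchy collapses. □

By contrast, being causally ordered and unitary is defined by a fixed number of quantifiers over levelings, rules and possible worlds. For ground programs it lies in the polynomial hierarchy.

The next bound needs no complexity assumption. An almost Boolean program with $n$ attributes has $3\cdot2^{n-1}$ possible worlds. To refute its causal coherency, one may need the causal probabilities from an inverse polynomial fraction of them.

**Theorem 2** [No local refutation]
For infinitely many $n$ there is an almost Boolean network program $\Pi$ with $n$ attributes, and unrestricted parent sets, such that

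1. $\Pi$ is not coherent; and
2. for every set $X$ of fewer than $2^n/(16n^4)$ possible worlds, $\Pi$ can be turned into a causally coherent network program by changing only the numbers in pr-atoms whose bodies are false throughout $X$. □

The numerical hypothesis of BGR, that a program be unitary, is linear. An exact condition cannot be. A *blank* is a row of a Boolean table whose probabilities are $\tau$ and $1-\tau$, with $\tau\in(0,1)$ left unspecified. Different blanks have different unknowns.

**Theorem 3** [Arbitrary multilinear equations]
Let $Q_1,\dots,Q_e$ be multilinear polynomials in $d$ variables with integer coefficients, given as lists of monomials. One can construct in polynomial time an almost Boolean network program, with at most three parents per attribute and with blanks $\tau_1,\dots,\tau_d$, which is causally coherent if and only if
$$Q_k(2\tau_1-1,\dots,2\tau_d-1)=0\qquad(k=1,\dots,e).$$
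If $e=1$, this equation also characterizes coherency. □

Any polynomial system becomes multilinear if we duplicate its variables and add equations between the copies. So every real algebraic subset of the open cube defined over $\mathbb Q$ arises, up to repetition of coordinates. For instance, with $\sigma_j=2\tau_j-1$, the equations $\sigma_1=\sigma_2$ and $2\sigma_1\sigma_2=1$ give a program which can be made causally coherent, but only with irrational probabilities.

**Corollary 2**
Deciding whether the blanks of an almost Boolean network program can be filled with real numbers so as to make it causally coherent is $\exists\mathbb R$-hard. □

### 3.2 Boolean programs

Following BGR, we say that two worlds are in the same *scenario* for $v_i$ if they satisfy the same bodies of pr-atoms for $v_i$. The values of $v_i$ then have the same causal probabilities in both.

**Theorem 4** [The Boolean case]
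A basic program whose random attributes are all Boolean is causally coherent if and only if every two distinct possible worlds satisfy at least one of the following conditions.

1. They are in the same scenario for some random attribute on which they differ.
2. There are two random attributes on which they differ, for each of which the causal probability of the value $1$ is the same in both worlds.

For Boolean network programs with rational probabilities, causal coherency is coNP-complete. □

Thus each of the three lower bounds needs its three-valued attribute. Without it, causal coherency is in coNP, and two worlds always suffice to refute it. The admissible values of the blanks are then described by equalities between table entries.

It also matters that *every* attribute can be acted upon.

**Proposition 1** [One exempt attribute]
For Boolean network programs with rational probabilities and at most three parents per attribute, coherency is C₌P-complete. So is coherency under all actions which leave one specified attribute free. □

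## 4 Hiding a dependence from all actions

A *circuit* is an acyclic network with positive tables and one additional Boolean *input* $x$. The input may be a parent of other attributes, but it has no table. Actions on a circuit do not fix $x$. For an action $r$ and a real function $F$ of the attributes, put
$$D_rF=\tfrac12\big(E_r[F\mid x=1]-E_r[F\mid x=-1]\big).$$

A function $F$ of Boolean variables $y_1,\dots,y_N$ has a unique expression as a multilinear polynomial. We write
$$\widehat F=2^{-N}\sum_y F(y)\,y_1\cdots y_N$$
for its coefficient of $y_1\cdots y_N$.

**Definition 4** [Shares]
Boolean attributes $y_1,\dots,y_N$ of a circuit are *shares* of $x$, with constant $\kappa>0$, if for every function $F(y_1,\dots,y_N)$ and every action $r$ on the circuit,
$$D_rF=\begin{cases}\kappa\widehat F&\text{if } r=\emptyset,\\ 0&\text{otherwise.}\end{cases}\qquad\Box$$

We will repeatedly extend such a circuit by new attributes whose parents are shares or other new attributes. Let $G$ be a function of the shares and the new attributes. Split an action $r$ into its old and new parts, and let $F$ be the expectation of $G$ given the shares, under the new part. Conditioning on the shares gives
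$$D_rG=\begin{cases}\kappa\widehat F&\text{if } r \text{ fixes no old attribute},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

**Proposition 2** [Any number of shares]
For every $N\ge2$ there is a circuit with $N$ shares and $4N-5$ attributes besides the input. One attribute has three values, and the others are Boolean. Each has at most two parents, and all probabilities lie in $\{1/8,\dots,7/8\}$. □

**Proof:** We use induction on $N$. For $N=2$, take the fragment from the introduction, with its default probabilities written out. There
$$E[a\mid x]=0,\qquad E[a^2\mid x]=(2+x)/4,$$
and $y_1,y_2$ are independent given $a$, each with mean $a/2$.

Under the empty action, $E[F\mid a]$ is a polynomial in $a$ of degree at most two, whose coefficient of $a^2$ is $\widehat F/4$. Hence $D_\emptyset F=\widehat F/16$. If $a$ is fixed, nothing depends on $x$. If $a$ is free and some $y_j$ is fixed, then $E_r[F\mid a]$ has degree at most one, so $D_rF=0$.

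Now suppose that $y_1,\dots,y_{N-2},u,u'$ are shares with constant $\kappa$. Add Boolean attributes $t,w_1,w_2,w_3$, where
$$t\text{ has mean }\frac{u(2-u')}{4},\qquad\text{and each } w_j\text{ has mean }\frac{t(2+u')}{4}.$$
These means lie in $\{\pm1/4,\pm3/4\}$. We claim that $y_1,\dots,y_{N-2},w_1,w_2,w_3$ are shares.

Let $G$ be a function of these $N+1$ attributes. By (1), it suffices to consider actions which fix only new attributes, and to compute $\widehat F$ for
$$F=E_r[G\mid y_1,\dots,y_{N-2},u,u'].$$
If $t$ is fixed, then $F$ does not depend on $u$, and $\widehat F=0$.

Suppose $t$ is free. Substitute the values of the fixed $w_j$ into $G$ and expand it into monomials. The free $w_j$ are independent given $t$ and $u'$. Also
$$t^2=1,\qquad (2-u')(2+u')=3,\qquad (2+u')^2=5+4u'.$$
So a product of $k$ distinct free $w_j$ has the following expectation given the old shares.

| $k$ | 0 | 1 | 2 | 3 |
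|---|---|---|---|---|
| expectation | $1$ | $3u/16$ | $(5+4u')/16$ | $3u(5+4u')/256$ |

Only the last entry contains the monomial $uu'$, and its coefficient is $3/64$. Hence $\widehat F=0$ if some $w_j$ is fixed, and $\widehat F=(3/64)\widehat G$ otherwise. This proves the claim, with constant $3\kappa/64$. □

We now turn a circuit into a cyclic program.

**Definition 5** [Gain and closure]
Let $M$ be a circuit with a designated Boolean attribute $o\neq x$, its *output*. The *gain* of $M$ under $r$ is $\gamma_r=D_r\,o$.

The *closure* $\Pi(M)$ is the network program obtained from $M$ by adding a fair attribute $c$, adding a Boolean attribute $b$ with mean $o(1+c)/4$, and making $x$ a random attribute with mean $b(1-c)/4$. For an action $r$ on $\Pi(M)$, the gain $\gamma_r$ is computed by ignoring any values assigned to $b,c,x$. □

**Proposition 3** [Coherency of the closure]
If $\gamma_r=0$, then $\Pi(M)$ is coherent under $r$. If $\gamma_r\ne0$ and $r$ leaves $b,c,x$ free, then $\Pi(M)$ is not coherent under $r$. □

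**Proof:** Give each fixed attribute the constant table concentrated on its assigned value. Then $\hat\mu_r$ is the product of all the tables.

Sum the product of the tables of $c,b,x$ over $c$ and $b$. For each value of $o$ this gives a distribution of $x$, and that distribution does not depend on $o$. This is clear if $b$ or $x$ is fixed. Otherwise the mean of $x$, for given $o$ and $c$, is $o(1+c)(1-c)/16=0$. So the marginal of $\hat\mu_r$ on $x$ and the attributes of $M$ is an acyclic Bayes net with $x$ as a root. The pr-atoms for the free attributes of $M$ therefore satisfy Definition 3.

Next, sum the product of the tables of $M$ over all its attributes except $o$ and $x$. The result has the form $(1+o(\beta+\gamma_rx))/2$ for a constant $\beta$. If $\gamma_r=0$, the marginal of $\hat\mu_r$ on $o,c,b,x$ is an acyclic Bayes net with roots $o$ and $c$. The remaining pr-atoms then satisfy Definition 3 as well.

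Finally, let $\gamma_r\neq0$ and let $b,c,x$ be free. The total weight of the worlds with $o=1$, $c=-1$ and a given value of $b$ is
$$\sum_{x=\pm1}\frac{1+\beta+\gamma_rx}{2}\cdot\frac14\cdot\frac{1+xb/2}{2}=\frac{2(1+\beta)+\gamma_rb}{16}.$$
This depends on $b$. But the row $o=1,\ c=-1$ of the table of $b$ assigns probability $1/2$ to each value. □

**Example 2** [Two closures]
Add an output $o$ to the fragment from the introduction. If $o$ has mean $(y_1+y_2)/4$, all gains vanish, and the closure is a cyclic, causally coherent program. If $o$ has mean $y_1y_2/2$, then $\gamma_\emptyset=1/32$. The closure has the same graph as before, but it is not coherent. □

## 5 Relation with other work

### 5.1 Coherency conditions for P-log

The closest results are Theorems 1 and 3 of BGR and the condition of Balai, Gelfond and Zhang (2019) for dynamically causally ordered programs. Each gives a class of coherent programs. Corollary 1 limits every such class, however it is defined. We know of no published lower bound of this kind.

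Among Boolean basic programs, Theorem 4 covers every program represented by a tableau in the sense of BGR. Indeed, the paths to two distinct worlds part at a node which branches on some attribute. By their Lemma 9, the two worlds are in the same scenario for that attribute.

### 5.2 Probabilistic circuits

Angluin et al. (2009) study the learning of acyclic probabilistic circuits by fixing the values of wires. They show that dependences in Boolean circuits can be detected by experiments which leave a single path free, and that this fails for alphabets of size three. The contrast between two and three values is theirs, and the case $N=2$ of Proposition 2 is in the spirit of their counterexample.

The new ingredient here is the induction step. It shows that one three-valued attribute can protect arbitrarily many Boolean ones from all actions. Our construction also applies in their acyclic setting. By Lemma 1 below, it is C₌P-hard to decide whether an input has no effect on the output under every action, even if only one attribute is not Boolean.

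Hiding a bit in the product of several others is the usual parity scheme of secret sharing. The use of alternating binomial coefficients against polynomials of low degree, in the proof of Theorem 2, is familiar from work on bounded indistinguishability (Bogdanov et al. 2016). The closure uses context-specific independence (Boutilier et al. 1996).

### 5.3 Cyclic models

Baier et al. (2023) consider all distributions consistent with the tables of a cyclic Bayes net. Emerson (2026) studies the complexity of deciding whether succinctly given conditional distributions admit some joint distribution. In P-log the joint distribution is fixed by the semantics. Ferradini, Gitton and Vilasini (2025) obtain the same normalized product for cyclic functional models and characterize when it admits a Markov factorization.

For functions with values $\pm1$, Lemma 2 below is the characterization of unique sink orientations by Szabó and Welzl (2001). Its pairwise condition also characterizes logically consistent deterministic processes (Dourdent et al. 2026). There the condition is derived from consistency under all local operations. Lemma 2 starts from one set of real-valued tables and uses only actions which assign constants. Its matrix proof is related to the correspondence between such processes and product bases (Dourdent et al. 2025).

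## 6 Conclusion and future work

For Boolean basic programs, the conditions of BGR can be replaced by an exact test for causal coherency which compares two worlds at a time. With one three-valued attribute, causal coherency of network programs becomes C₌P-complete. A refutation can then require $2^{n-O(\log n)}$ worlds, and the probabilities can be bound by arbitrary integer multilinear equations.

These results concern exact coherency, which is the notion BGR define. The discrepancies in our incoherent programs are exponentially small, and we prove nothing about approximate coherency. It also remains open whether two parents per attribute suffice in Theorem 1, and what replaces Theorem 4 when zero probabilities or conditional selection rules are allowed.

## Appendix I: Proofs of major theorems

We first show how to express a sum over satisfying assignments as a gain. In formulas, $1$ stands for true and $-1$ for false.

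**Lemma 1** [Counting]
Let $\Phi$ be a CNF formula in a possibly empty list of variables $s$ and in variables $y_0,\dots,y_\ell$, where $\ell\ge1$. Let $0\le d\le\ell$, and put
$$Q_s(\sigma)=\sum_{y:\ (s,y)\models\Phi}\ y_0\prod_{1\le j\le d,\ y_j=1}\sigma_j .$$
One can construct in polynomial time a circuit with an output, with the variables $s$ among its attributes and with blanks $\tau_1,\dots,\tau_d$, such that the following hold for $\sigma_j=2\tau_j-1$ and some constant $\lambda>0$.

1. If $r$ fixes no attribute outside $s$, then $\gamma_r$ is $\lambda$ times the average of $Q_s(\sigma)$ over the assignments to $s$ which extend $r$.
2. For every other action, $\gamma_r=0$.

One attribute has three values, and the others are Boolean. Each has at most three parents, and all probabilities outside the blanks lie in $\{1/8,\dots,7/8\}$. □

**Proof:** By Proposition 2, take a circuit whose $N$ shares are named $z_0$, $y_0,\dots,y_\ell$, and $e_C$ for each clause $C$ of $\Phi$. Let $\kappa$ be its constant. Add the variables $s$ as fair attributes.

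Let $h_1,\dots,h_L$ be the following functions, each of at most two variables.

- (a) For $1\le j\le\ell$, the function $y_j$.
- (b) For each clause $C$ and each literal of $C$, the function which is $0$ if $e_C=-1$ and the literal is true, and $1$ otherwise.
- (c) For $1\le j\le d$, the function which is $\sigma_j$ if $y_j=1$, and $1$ otherwise.

Add Boolean attributes $z_1,\dots,z_L$, and let the output be $o=z_L$. The parents of $z_k$ are $z_{k-1}$ and the variables of $h_k$. In cases (a) and (b), $z_k$ has mean $z_{k-1}h_k/2$. In case (c), its table is as follows.

| $(z_{k-1},y_j)$ | $(1,1)$ | $(-1,1)$ | $(1,-1)$ | $(-1,-1)$ |
|---|---|---|---|---|
| probability of $z_k=1$ | $\tau_j$ | $1/2$ | $3/4$ | $1/4$ |

In all three cases, the mean of $z_k$ is an affine function of $z_{k-1}$ with slope $h_k/2$.

We apply (1) with $G=o$. If $r$ fixes an attribute of the original circuit, the gain is 0. If $r$ fixes some $z_k$ with $k\geq1$, then $F$ does not depend on $z_0$, and the gain is again 0. This proves (2) of the lemma.

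In the remaining case, $F$ is affine in $z_0$. Its slope is $2^{-L}$ times the average of $h_1\cdots h_L$ over the assignments to $s$ which extend $r$. Hence $\widehat F$ is $2^{1-N-L}$ times the average of
$$\sum_{y,e}\ \Big(\prod_{j=0}^{\ell}y_j\Big)\Big(\prod_Ce_C\Big)\,h_1\cdots h_L .$$

The functions (a) cancel $y_1\cdots y_\ell$ and leave $y_0$. For each clause $C$, multiply $e_C$ by its functions (b) and sum over $e_C$. The value $e_C=1$ contributes $1$. The value $e_C=-1$ contributes $-1$ if all literals of $C$ are false, and $0$ otherwise. So this sum is the indicator that $C$ holds. The functions (c) supply the monomial in $\sigma$.

The displayed sum is therefore $Q_s(\sigma)$, and we take $\lambda=2^{1-N-L}\kappa$. □

**Proof of Theorem 1:** By Fact 2 of Appendix II, membership in the given language reduces to the question whether $\sum_{y\models\Phi}y_0=0$ for a CNF formula $\Phi$. Apply Lemma 1 with $s$ empty and $d=0$, and take the closure.

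If the sum is zero, all gains vanish, and the closure is causally coherent by Proposition 3. Otherwise $\gamma_\emptyset\ne0$, and the closure is not coherent. The attributes $b,c,x$ are Boolean, have at most two parents, and use only the probabilities $1/4$, $1/2$ and $3/4$.

For membership in C₌P, let $K$ be the product of the denominators in a network program with $n$ attributes. For an action $r$ and an atom $q$ of the form $pr(v_i=y\mid_c B)=\theta$ with $v_i$ free, put
$$\Delta(r,q)=\sum_{v\supseteq r,\ v\models B}K^{n+1}\hat\mu_r(v)\,\big([v_i=y]-\theta\big),$$
where brackets denote an indicator. The atom satisfies Definition 3 under $r$ exactly when $\Delta(r,q)=0$.

Each summand is an integer computable in polynomial time. By Fact 1, $\sum_{r,q}\Delta(r,q)^2$ is a GapP function of the program. It vanishes exactly on the causally coherent programs. For coherency, restrict the sum to $r=\emptyset$. □

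**Proof of Corollary 1:** The map of Theorem 1 sends members of the language into $\mathcal C$ and non-members outside it. Now use Fact 3. □

**Proof of Proposition 1:** In the case $N=2$ of Proposition 2, replace $a$ by a fair Boolean attribute $a'$. Give $y_1$ mean $a'/2$ and $y_2$ mean $xa'/2$.

If $a'$ is free, each free $y_j$ has expectation 0 for both values of $x$. If all three attributes are free, then $E[y_1y_2\mid x]=x/4$. So Definition 4 holds, with $\kappa=1/4$, for all actions which leave $a'$ free.

The induction step, Lemma 1 and the reduction of Theorem 1 go through unchanged for these actions. Members of the language are mapped to Boolean programs which are coherent under all of them, including the empty action. Non-members are mapped to incoherent programs. Membership in C₌P follows by restricting the sum of the $\Delta(r,q)^2$ to the relevant actions. □

**Proof of Theorem 2:** Let $k\ge1$ and $m=2^k-1$. Take the circuit of Proposition 2 with shares $z_0,y_1,\dots,y_k$, and fix a bijection $A$ from $\{\pm1\}^k$ to $\{0,\dots,m\}$. Given a function $H:\{\pm1\}^m\to(-1,1)$, add the following Boolean attributes:

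- $z_1$, with mean $z_0\,y_1\cdots y_k\,(-1)^{A(y)}\binom{m}{A(y)}2^{-m}$;
- $w_1,\dots,w_m$, each with mean $A(y)/(2m)$;
- the output $o$, with mean $z_1H(w)$.

Let $\Pi_H$ be the closure. It has
$$n=(4k-1)+(m+2)+3=m+4k+4$$
attributes. Hence $2^m=2^n/(16(m+1)^4)\ge 2^n/(16n^4)$.

We compute the gains by (1). The gain is 0 if the action fixes an old attribute. It is also 0 if the action fixes $z_1$ or $o$, since $F$ is then independent of $z_0$.

Suppose, then, that only some of the $w_j$ are fixed, possibly none. The free $w_j$ are independent given $y$. Expanding $H$ into monomials shows that $E_r[H(w)\mid y]=R(A(y))$ for a polynomial $R$ whose degree is at most the number of free $w_j$. If all are free, its coefficient of degree $m$ is $\widehat H/(2m)^m$. Since $z_1$ and $w$ are independent given the shares,
$$\gamma_r=\kappa\,2^{-k-m}\sum_{j=0}^m(-1)^j\binom mjR(j).$$
For a polynomial of degree at most $m$, this sum is $(-1)^m m!$ times its coefficient of degree $m$. Thus $\gamma_r=0$ for every nonempty action on the circuit, while $\gamma_\emptyset$ is a nonzero multiple of $\widehat H$. By Proposition 3, $\Pi_H$ is causally coherent if $\widehat H=0$, and is not coherent otherwise.

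Let $\Pi=\Pi_H$ with $H(w)=2^{-m}w_1\cdots w_m$. Then $\widehat H\neq0$, so $\Pi$ is not coherent. If $|X|<2^m$, some assignment $w^*$ to $w_1,\dots,w_m$ occurs in no world of $X$. Let $H'$ agree with $H$ except that
$$H'(w^*)=-(2^m-1)H(w^*).$$
Then $|H'|<1$ and $\widehat{H'}=0$, so $\Pi_{H'}$ is causally coherent. It differs from $\Pi$ only in the two rows of the table of $o$ with $w=w^*$. □

**Proof of Theorem 3:** Let $s$ consist of $\lceil\log_2e\rceil$ variables. Let each assignment to $s$ name one of the given polynomials, so that every polynomial is named. Besides $y_0,\dots,y_d$, take enough further $y$-variables to write in binary a natural number $\nu$ as large as the absolute value of any coefficient. Consider the following condition:

> The monomial $\prod_{1\le j\le d,\,y_j=1}\sigma_j$ has a nonzero coefficient in the polynomial named by $s$. The sign of this coefficient is $y_0$, and its absolute value exceeds $\nu$.

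The condition is computed by a Boolean circuit of polynomial size. Introduce one more $y$-variable for each gate, with clauses which define the gates and assert the output. Each assignment meeting the condition then has exactly one satisfying extension, and other assignments have none.

For the resulting formula, the polynomial $Q_s$ of Lemma 1 is the polynomial named by $s$. Take the closure of the circuit given by that lemma.

If all the polynomials vanish at $\sigma$, all gains vanish, and the program is causally coherent. If $Q_s(\sigma)\ne0$, the action which fixes exactly that assignment to $s$ has nonzero gain. By Proposition 3, the program is not coherent under this action. When $e=1$, this is the empty action. □

**Proof of Corollary 2:** We reduce from the problem of Fact 4. Replace each variable by $5/4+3\sigma/2$, with its own $\sigma$, and add the equation $4\sigma^2+4\sigma'^2=1$ with a fresh $\sigma'$. The added equation confines $\sigma$ and $\sigma'$ to $[-1/2,1/2]$. It allows the original variable exactly the range $[1/2,2]$. Clear denominators, make the system multilinear by duplicating variables, and apply Theorem 3. □

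We turn to the Boolean case. A *face* $R$ of $\{\pm1\}^n$ is the set of worlds extending an action. Let $S(R)$ be its set of free coordinates. For a tuple $h=(h_1,\dots,h_n)$ of real functions on $\{\pm1\}^n$, put
$$T_h(R)=\sum_{v\in R}\ \prod_{i\in S(R)}v_i\,h_i(v).$$
Call $h$ *balanced* if $T_h(R)=0$ whenever $S(R)\neq\emptyset$.

**Lemma 2** [Balanced tuples]
A tuple $h$ is balanced if and only if for all $v\ne v'$ there is an $i$ with $v_i\ne v'_i$ and $h_i(v)=h_i(v')$. □

**Proof:** Define row and column vectors by
$$\rho(1,t)=(1,t),\qquad \rho(-1,t)=(0,1),\qquad \chi(1,t)=\binom10,\qquad \chi(-1,t)=\binom{-t}{1}.$$
For $\epsilon=\pm1$ they satisfy
$$\chi(\epsilon,t)\rho(\epsilon,t)=\begin{pmatrix}[\epsilon=1]&\epsilon t\\0&[\epsilon=-1]\end{pmatrix}.$$
Index the rows and columns of this matrix by $1,-1$, in that order. Let $U$ be the matrix whose column $v$ is $\bigotimes_i\chi(v_i,h_i(v))$. Let $V$ be the matrix whose row $v$ is $\bigotimes_i\rho(v_i,h_i(v))$. Both are square, of order $2^n$.

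We have
$$UV=\sum_v\bigotimes_i\chi(v_i,h_i(v))\,\rho(v_i,h_i(v)).$$
The entry $(\alpha,\beta)$ is 0 unless $\alpha\ge\beta$ coordinatewise. In that case it is $T_h(R)$, where $R$ is the face which fixes the coordinates on which $\alpha$ and $\beta$ agree to their common values. Every face arises in this way, and the diagonal entries are 1. So $h$ is balanced exactly when $UV=I$. Since the matrices are square, this is equivalent to $VU=I$.

The entry $(v,v')$ of $VU$ is $\prod_i\rho(v_i,h_i(v))\,\chi(v'_i,h_i(v'))$. Its $i$-th factor is

- $1$, if $v_i=v'_i$;
- $0$, if $v_i<v'_i$;
- $h_i(v)-h_i(v')$, if $v_i>v'_i$.

Hence $h$ is balanced exactly when the stated condition holds for all distinct $v\ge v'$. In particular, the condition is sufficient.

For necessity, let $h$ be balanced and $v\ne v'$. Rename $1$ and $-1$ in the coordinates where $v_i<v'_i$. This changes each sum $T_h(R)$ at most by a sign, so the tuple stays balanced. After the renaming $v\ge v'$, and the condition follows. □

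**Proof of Theorem 4:** Write the causal probability of $v_i=y$ in world $v$ as $(1+yf_i(v))/2$, and let $f=(f_1,\dots,f_n)$. For a body $B$ of a pr-atom for $v_i$, let $1_B$ be its indicator. Let $f^{i,B}$ be the tuple $f$ with $f_i$ replaced by $1_B$.

Consider an atom $pr(v_i=y\mid_c B)=\theta$ and an action with face $R$, where $i\in S(R)$. For $\epsilon=\pm1$, put
$$W_\epsilon=\sum_{v\in R,\ v_i=\epsilon}1_B(v)\prod_{k\in S(R)\setminus\{i\}}p_k(v).$$
The worlds of $R$ satisfying $B$ have total weight $\theta W_y+(1-\theta)W_{-y}$. Those with $v_i=y$ have weight $\theta W_y$. Since $0<\theta<1$, the atom satisfies Definition 3 exactly when $W_1=W_{-1}$. This includes the case in which $B$ holds nowhere in $R$.

Expanding $p_k=(1+v_kf_k)/2$ gives
$$2^{|S(R)|-1}(W_1-W_{-1})=\sum_{R'}T_{f^{i,B}}(R'),$$
where $R'$ ranges over the subfaces of $R$ in which $i$ is free, including $R$ itself. By induction on the dimension of $R$, the program is causally coherent exactly when
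$$T_{f^{i,B}}(R)=0\quad\text{for all } i,\ B,\ R\text{ with } i\in S(R).\tag{2}$$

Distinct bodies for $v_i$ are mutually exclusive, and $f_i=0$ where none of them holds. So $f_i$ is a linear combination of the functions $1_B$. Given a face with $S(R)\neq\emptyset$, choose $i\in S(R)$; then (2) gives $T_f(R)=0$ by linearity. Thus (2) implies that $f$ is balanced. Also $T_{f^{i,B}}(R)=T_f(R)$ when $i\notin S(R)$. It follows that causal coherency is equivalent to $f$ and all the tuples $f^{i,B}$ being balanced.

Suppose they are balanced, and let $v\ne v'$. By Lemma 2, the set
$$J=\{k: v_k\ne v'_k,\ f_k(v)=f_k(v')\}$$
is nonempty. If $|J|\ge2$, Condition 2 of the theorem holds. If $J=\{i\}$, Lemma 2 applied to $f^{i,B}$ gives $1_B(v)=1_B(v')$ for every body $B$ for $v_i$. This is Condition 1.

Conversely, suppose every pair of distinct worlds satisfies one of the conditions. Under Condition 1, the attribute it names meets the requirement of Lemma 2 for $f$ and for every $f^{i,B}$. Under Condition 2, either of the two attributes serves for $f$, and one which differs from $v_i$ serves for $f^{i,B}$. So all these tuples are balanced.

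A pair of worlds violating both conditions can be checked in polynomial time, which gives membership in coNP.

For hardness, take a 3-CNF formula with $L\ge1$ clauses and make its variables fair attributes. Put $z_0=x$. Let $z_k$ have mean $z_{k-1}/2$ if clause $k$ is true and mean 0 otherwise, and let the output be $z_L$. The gain is 0 if some $z_k$ with $k\ge1$ is fixed. Otherwise it is $2^{-L}$ times the fraction of assignments extending the action which satisfy the formula. By Proposition 3, the closure is causally coherent exactly when the formula is unsatisfiable. □

## Appendix II: Facts from complexity theory

A function belongs to GapP if it is the number of accepting paths minus the number of rejecting paths of a nondeterministic polynomial time machine. A language belongs to C₌P if it is the set of zeros of a GapP function. The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals. All reductions are polynomial time many-one reductions.

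**Fact 1** (Fenner, Fortnow and Kurtz 1994). GapP contains the integer functions computable in polynomial time. It is closed under products, and under sums over all strings of a polynomially bounded length.

**Fact 2.** Given a CNF formula $\Phi$ with a distinguished variable $y_0$, it is C₌P-hard to decide whether $\sum_{y\models\Phi}y_0=0$. This is the parsimonious form of the Cook–Levin reduction. Satisfying assignments correspond one to one to computation paths, and $y_0$ records whether the path accepts.

**Fact 3.** If a C₌P-hard problem lies in the polynomial hierarchy, the hierarchy collapses. Indeed $\mathrm{PP}\subseteq\mathrm{NP}^{\mathrm{C_=P}}$, since one can guess an exact count and verify it, and $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}$ (Toda 1991).

**Fact 4** (Abrahamsen, Adamaszek and Miltzow 2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\eta=\zeta$ and $\xi\eta=1$ has a solution with all variables in $[1/2,2]$.
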